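# One Example per Task Identifies a Generic Diagonal Gaussian Prior over a Deep ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian meta learning fits a Gaussian prior over all weights of a deep network to many small episodes. We ask whether such episodes determine the prior. For fully connected ReLU networks with independent Gaussian weights, we prove that one labeled example per episode suffices, at every depth and for all input and hidden widths of at least two. The true prior must satisfy explicit conditions that hold almost everywhere, and the inputs must follow a common distribution that is not Lebesgue-singular. In regression with known Gaussian noise and in binary logistic classification, the law of one example determines the depth, the widths, and the mean and variance of every weight, up to permuting and rescaling hidden units. Uniqueness holds among priors of all architectures with positive variances and, in classification, a nondegenerate output bias. With softmax labels we identify all hidden layers. In the first two cases it follows that almost every prior is learned from $N$ episodes at rate $N^{-1/2}$. The excess log-loss on a new task, summed over all support sizes, is then $O_P(1/N)$. The constants depend on the prior and are not made explicit.

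## 1. Introduction

Few-shot learning transfers knowledge from many source tasks to a target task with little data. Hierarchical Bayesian models express this knowledge as a prior from which each task draws its parameters [2, 3]. Kim and Hospedales [1] apply the idea to all weights of a deep network. They let the number of episodes grow while each episode stays small, and they use a learned diagonal Gaussian as the prior at test time. They argue that the hyperprior stops mattering in this limit.

That argument needs small episodes to determine the prior. If two priors generate the same small episodes, no number of episodes can separate them, although they may predict differently from a larger support set. The generalization bounds of [1] do not address this point. General identifiability theorems require the episode size to grow with the complexity of the task family, for instance to the VC dimension [4]. For a deep network this is far outside the few-shot regime.

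We show that, for generic diagonal Gaussian priors over fully connected ReLU networks, the required episode size is one. In the logistic case, the learner sees a single bit from each network and never sees that network again. These bits still determine how much every weight varies across tasks.

Under the assumptions of Sec. 2, our contributions are: (i) Global identifiability of the architecture and of all hidden means and variances from one example per task, and also of the output layer in regression and logistic classification. (ii) A proof method that deletes hidden units by analytic continuation, which allows layers to be much wider than the input. (iii) For regression and logistic classification, a parametric rate for the exact hierarchical posterior and for prediction at all support sizes simultaneously.

## 2. Problem Setup

A network with $L\ge0$ hidden layers computes

$$
h^0=x\in\mathbb R^{d_0},\qquad h^\ell=(W^\ell h^{\ell-1}+b^\ell)_+\in\mathbb R^{d_\ell},\qquad f_\theta(x)=W^{L+1}h^L+b^{L+1}\in\mathbb R^D .
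$$

Under the prior $\pi_\phi$, all weights and biases are independent Gaussians. The parameter $\phi$ lists the architecture, the means and the variances. The dimensions $d_0$ and $D$ are fixed.

Each episode draws a fresh $\theta\sim\pi_\phi$ and, independently, $n\ge1$ i.i.d. inputs from a distribution $\nu$. We assume that $\nu$ is not concentrated on a Lebesgue-null set. It may be supported in a small ball. Labels are conditionally independent, and given $z=f_\theta(x)$ they follow one of three models:

- *Regression:* $y=z+\xi$, where $\xi$ is centered isotropic Gaussian noise of known variance.
- *Logistic:* $D=1$ and $\Pr(y=1\mid z)=1/(1+e^{-z})$.
- *Softmax:* $D\ge2$ and $\Pr(y=c\mid z)\propto e^{z_c}$.

We write $P_\phi$ for the law of a single example $(x,y)$.

**Symmetries.** Permuting the units of a hidden layer leaves $f_\theta$ unchanged. So does multiplying a unit's incoming weights and bias by $\kappa>0$ and dividing its outgoing weights by $\kappa$. These operations bring every prior with positive variances to *canonical form*: each hidden bias has variance one, and the bias means are nondecreasing within each hidden layer.

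**Admissible and regular priors.** A prior is *admissible* if all its variances are positive and its output bias is nondegenerate. This means that its mean is nonzero in the logistic model, and that its means are not all equal in the softmax model. Regression needs no condition on the output bias mean.

An admissible prior is *regular* if $d_0,\dots,d_L\ge2$ and every hidden layer satisfies:

- **(R1)** All entries of $\mathbb E W^\ell$ are nonzero.
- **(R2)** All $2\times2$ minors of the matrix $(\operatorname{Var}W^\ell_{ij})_{ij}$ are nonzero.
- **(R3)** The ratios $\mathbb E b^\ell_i/\sqrt{\operatorname{Var}b^\ell_i}$ are distinct.

In an architecture with $d_0,\dots,d_L\ge2$, these conditions exclude only a null set.

## 3. Main Approach

This section outlines the argument. Complete proofs are in the Appendix.

**Response functions.** We use $P_\phi$ through bounded functions of the form

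$$
F(x)=\mathbb E\,\chi(f_\theta(x)+\zeta),
$$

where $\chi(tu)=\chi(u)$ for $t>0$ and $\zeta$ is independent noise.

- In regression, $F(x)=\Pr(y_c>t_0\mid x)$. Here $\chi(u)=\mathbf 1\{u_c>0\}$ and $\zeta=\xi-t_0e_c$. We take $t_0$ different from the $c$-th output bias mean of both priors being compared.
- In the logistic model, $F(x)=\Pr(y=1\mid x)$. Here $\chi(u)=\mathbf 1\{u>0\}$ and $\zeta$ is standard logistic.
- In the softmax model, $F(x)$ is the vector of class probabilities. Here $\chi$ is the indicator vector of the largest coordinate and $\zeta$ has i.i.d. standard Gumbel entries.

Let unit $i$ of the first layer have weight means $m_{ij}$, weight variances $v_{ij}$, bias mean $\mu_i$ and bias variance $\beta_i$. Put

$$
a_i(x)=\mu_i+m_i\cdot x,\qquad q_i(x)=\sum_jv_{ij}x_j^2,\qquad V_i(x)=\beta_i+q_i(x),\qquad \tau_i(x)=\frac{m_i\cdot x}{\sqrt{q_i(x)}} .
$$

If $L\ge1$ and $G$ is the response function of the remaining layers, independence gives

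$$
F(x)=\int G(z_+)\prod_i\mathcal N\big(z_i;a_i(x),V_i(x)\big)\,dz. \tag{1}
$$

The difficulty is that $G$ may have many more variables than $F$, so (1) cannot simply be inverted.

**Large inputs reveal the first layer.** The function $F$ is analytic, so $P_\phi$ determines it everywhere. Along a ray, $F(tx)$ differs from its limit by $(C_F(x)+o(1))\,t^{-1}\log^Lt$, where

$$
C_F(x)=\frac1L\sum_iC_G(e_i)\,\frac{e^{-\tau_i(x)^2/2}}{\sqrt{2\pi q_i(x)}}\prod_{j\ne i}\Phi(-\tau_j(x)). \tag{2}
$$

Here $\Phi$ is the standard normal distribution function. Each hidden layer contributes one logarithm, through the event that exactly one of its units is barely active. The factors $\Phi(-\tau_j)$ are algebraically independent, which lets us read the first-layer weight distributions from (2).

**Complex inputs delete units.** Restrict the network to two inputs. At suitable complex $x$, one variance $V_i(x)$ tends to zero while the others stay positive. Along a suitable direction, the contribution of unit $i$ then vanishes faster than every power of $V_i$. The Taylor series that remains belongs to the network without that unit.

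**Passing to the next layer.** Repeated deletion leaves two units and two inputs. In this case we can invert (1) and recover $G$ on a coordinate plane. This restriction of $G$ is again the response of a network with two inputs, so the argument repeats at every depth.

### 3.1. Interpretation

**Depth is an exponent.** For every admissible prior, regular or not, $L$ is the power of the logarithm in the expansion above.

**Weight uncertainty restores identifiability.** Set all variances to zero and take bounded inputs. On an open set of parameters some unit is never active, and its weights cannot be recovered. The deterministic analogue of our result is therefore false.

**Independence matters.** Give the weight vectors of two first-layer units a small antisymmetric cross-covariance $J$. Their preactivations at any input remain independent, because $x^\top Jx=0$. Thus $P_\phi$ is unchanged, and one example cannot identify a prior with unrestricted covariance.

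### 3.2. Meta Test Prediction with a Learned Prior

Let $p_\phi(y\mid x,D_k)$ be the posterior predictive distribution given a support set $D_k$ of size $k$. For a new task drawn from $\pi_\phi$, the total excess log-loss of using $\tilde\phi$ is

$$
\mathcal R(\phi,\tilde\phi)=\sum_{k=0}^\infty\mathbb E\,\mathrm{KL}\big(p_\phi(\cdot\mid x,D_k)\,\|\,p_{\tilde\phi}(\cdot\mid x,D_k)\big).
$$

By the chain rule, each partial sum is the divergence between two laws of an episode. When the architectures agree, data processing gives

$$
\mathcal R(\phi,\tilde\phi)\le\mathrm{KL}(\pi_\phi\|\pi_{\tilde\phi}). \tag{3}
$$

Recovering the prior therefore controls prediction at every support size.

## 4. Theoretical Analysis

**Identifiability.** The first theorem asks for regularity of the true prior only.

**Theorem 4.1 (One example per task).** *In the setting of Sec. 2, let $\phi$ be regular and let $\tilde\phi$ be admissible, with any depth and hidden widths. Suppose both are in canonical form and $P_\phi=P_{\tilde\phi}$. Then they have the same depth, the same widths, and the same means and variances in every hidden layer. In the regression and logistic models, $\phi=\tilde\phi$.*

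**Learning rates.** For canonical priors, put $\operatorname{dist}(\phi,\tilde\phi)=\min\{1,|\phi-\tilde\phi|\}$ if the architectures agree, and $\operatorname{dist}(\phi,\tilde\phi)=1$ otherwise. Below, priors are represented by their canonical forms.

**Theorem 4.2 (Learning the prior).** *Consider the regression or logistic model of Sec. 2, with $N$ episodes of any fixed size $n\ge1$.*

*(a) Let $\mathcal K$ be a compact set of admissible priors. There is an estimator $\phi_N$, using one example per episode, that is consistent at every regular $\phi\in\mathcal K$. For all such $\phi$ outside a Lebesgue-null set,*

$$
\operatorname{dist}(\phi,\phi_N)=O_P(N^{-1/2}),\qquad \mathcal R(\phi,\phi_N)=O_P(N^{-1}). \tag{4}
$$

*(b) Let $\Pi$ be a hyperprior over architectures with $d_0,\dots,d_L\ge2$, having a Lebesgue density on the means and variances of each. Draw the true $\phi$ from $\Pi$, and draw $\phi_N$ from the exact posterior given the episodes. Then (4) holds under the joint law.*

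Part (b) needs no compactness assumption and no bound on depth or width. It covers independent normal-inverse-gamma hyperpriors, the diagonal counterpart of the Normal-Inverse-Wishart model in [1].

The constants in (4) can be very large, for example when a unit is rarely active. We make no claim of polynomial sample complexity or efficient computation.

## 5. Related Work

Baxter [2] studied hierarchical Bayesian learning as the number of tasks grows. Priors over all network weights are fitted in [1] and, more recently, by Rochussen and Fortuin [7]. Yang, Hanneke and Carbonell [4] identify a prior over noiseless classifiers from as many examples per task as the VC dimension. Vandermeulen and Scott [5] show that groups of size $2K-1$ are sufficient, and in general necessary, for mixtures of $K$ distributions. Aliakbarpour et al. [6] learn a $k$-dimensional linear representation for realizable halfspace tasks from $k+2$ examples each. These works allow non-Gaussian task distributions. We use the diagonal Gaussian structure to remove the dependence of the episode size on model complexity.

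Identification from one observation per individual is classical for random-coefficient models with a linear index [8, 9]. De Araújo and Gonçalves [10] study identifiability for Gaussian-process limits of shallow Bayesian networks. Exact one-input marginals of finite ReLU networks with centered isotropic priors appear in [11, 12]. Our expansion is related to their decomposition by active units and to the logarithmic singularities of products of Gaussians.

The closest precedent for the proof is Fefferman's reconstruction of generic deterministic tanh networks from complex singularities [13]. We owe to it the idea of exposing layers by analytic continuation. For deterministic ReLU networks, the results of [14, 15, 16] restrict the widths or the geometry of the linear regions. To our knowledge, Theorem 4.1 is the first global identifiability theorem for weight priors of finite deep ReLU networks from a bounded number of examples per task.

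We also use Watson's lemma and Ostrowski's theorem [17]. Lemma B.4 follows the classical argument of Liouville that the error function is not elementary. The proof of Theorem 4.2(b) is a quantitative form of Doob's consistency argument [18].

## 6. Conclusion

For a regular diagonal Gaussian prior over a fully connected ReLU network, one example per task determines all hidden layers. In regression and logistic classification it determines the whole prior. This justifies the infinite-episode limit of the exact, well-specified hierarchical model in those two cases. We have not identified the softmax output layer, and we do not treat weight sharing, misspecification, or the variational approximations of [1]. A natural next question is how much larger episodes improve the constants in (4).

# Appendix

**Table of Contents**

- Proofs for the Main Theorems (Sec. A)
  - Proof for Identifiability (Sec. A.1)
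  - Proof for Learning Rates (Sec. A.2)
- Detailed Derivations (Sec. B)

Sec. B does not depend on Sec. A and can be read first. A tilde marks quantities of the second prior.

## A. Proofs for the Main Theorems

### A.1. Proof for Identifiability

We first show how to pass through one layer.

**Proposition A.1.** *Let two admissible priors with two inputs satisfy $F=\tilde F$ on $\mathbb R^2$. Suppose the first has $L\ge1$, and its first layer has $w\ge2$ units and satisfies (R1) and (R2). Then, after permuting and rescaling the first-layer units of the second prior, the first layers coincide. Moreover, $G=\tilde G$ on the plane spanned by $e_i,e_j$ whenever $i,j$ are adjacent in the ordering by $v_{i2}/v_{i1}$.*

*Proof.* By Lemma B.5 we may assume $\tilde w=w$, $\tilde m=m$ and $\tilde v=v$. In particular, both first layers satisfy (R1) and (R2). Number the units so that $\rho_i=v_{i2}/v_{i1}$ is strictly increasing.

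For $S\subseteq\{1,\dots,w\}$, let $F_S$ be the response after deleting the first-layer units outside $S$. Thus $F_\emptyset=G(0)$. For $i\in S$,

$$
F_S\ne F_{S\setminus i}\quad\text{and}\quad\tilde F_S\ne\tilde F_{S\setminus i}. \tag{5}
$$

For $|S|=1$ this holds because Lemma B.3 makes the response nonconstant. For $|S|\ge2$ it holds because Lemma B.5 determines the width.

**Step 1: deletion and bias variances.** Suppose $F_S=\tilde F_S$ for an interval $S$, and let $i$ be an endpoint. We show that $\beta_i=\tilde\beta_i$ and $F_{S\setminus i}=\tilde F_{S\setminus i}$.

Exchanging the inputs if necessary, assume $\rho_i$ is the largest ratio in $S$. Exchanging the priors if necessary, assume $\beta_i\le\tilde\beta_i$. For real $s$ with $m_{i1}s<0$ and small complex $\varepsilon$, set

$$
x(\varepsilon)=\Big(s,\ \mathrm i\sqrt{(\beta_i+v_{i1}s^2-\varepsilon)/v_{i2}}\Big),
$$

so that $V_i(x(\varepsilon))=\varepsilon$.

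For $j\in S\setminus i$, both $V_j(x(0))$ and $\tilde V_j(x(0))$ are real and equal to $v_{j1}(1-\rho_j/\rho_i)s^2+O(1)$. They are positive for large $|s|$. By Lemma B.1, $F_{S\setminus i}(x(\varepsilon))$ and $\tilde F_{S\setminus i}(x(\varepsilon))$ are holomorphic near $0$. By the same lemma, $F_S(x(\varepsilon))=\tilde F_S(x(\varepsilon))$ for small $\varepsilon$ with $\operatorname{Re}\varepsilon>0$.

Put $a=a_i(x(0))$ and $\tilde a=\tilde a_i(x(0))$. As $|s|\to\infty$, both $-a/|s|$ and $-\tilde a/|s|$ tend to

$$
|m_{i1}|-\mathrm i\,m_{i2}/\sqrt{\rho_i},
$$

whose argument $\omega_0$ lies in $(-\pi/2,\pi/2)$. Hence, for large $|s|$ and all $\omega$ near $\omega_0$,

$$
\operatorname{Re}a<0,\qquad \operatorname{Re}(ae^{-\mathrm i\omega})<0,\qquad \operatorname{Re}(a^2e^{-\mathrm i\omega})>0, \tag{6}
$$

and the same holds for $\tilde a$.

Integrating out the other units in (1) gives

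$$
(F_S-F_{S\setminus i})(x(\varepsilon))=\int_0^\infty H_\varepsilon(z)\,\mathcal N\big(z;a_i(x(\varepsilon)),\varepsilon\big)\,dz .
$$

Here $H_\varepsilon(z)$ is the integral of $G(ze_i+h)-G(h)$ against the complex Gaussian densities of those units. Lemma B.1 and (9) give $|H_\varepsilon(z)|\le Bz$, uniformly for small $\varepsilon$. By (6) and Lemma B.2, there is $c>0$ such that

$$
(F_S-F_{S\setminus i})(x(\varepsilon))=O(e^{-c/|\varepsilon|})\quad\text{as }\varepsilon\to0\text{ with }\arg\varepsilon=\omega. \tag{7}
$$

Suppose $\beta_i<\tilde\beta_i$. Then $(\tilde F_S-F_{S\setminus i})(x(\varepsilon))$ is holomorphic near $0$, and (7) forces its Taylor series to vanish. Continuing in $x_2$ down the imaginary axis shows that $\tilde F_S=F_{S\setminus i}$ on the real line $x_1=s$. This holds for an interval of values of $s$, hence on $\mathbb R^2$, contradicting (5).

Therefore $\beta_i=\tilde\beta_i$, and (7) holds for the second prior too. Now $(F_{S\setminus i}-\tilde F_{S\setminus i})(x(\varepsilon))$ is holomorphic and exponentially small along the ray. The same argument makes it identically zero.

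Starting from $S=\{1,\dots,w\}$ and deleting endpoints, we obtain $F_S=\tilde F_S$ for every interval $S$, including the empty one. We also obtain $\beta_i=\tilde\beta_i$ for every $i$.

**Step 2: bias means and axes.** Take $S=\{i\}$ and keep the notation of Step 1. The function $G(ze_i)-G(0)$ is analytic, and it is not identically zero by Lemma B.3. Apply Lemma B.2 to its first nonzero Taylor coefficient. Along $\arg\varepsilon=\omega$,

$$
|\varepsilon|\log\big|F_{\{i\}}(x(\varepsilon))-F_\emptyset\big|\longrightarrow-\tfrac12\operatorname{Re}(a^2e^{-\mathrm i\omega}).
$$

The same formula holds with $\tilde a$. Since $\omega$ ranges over an interval, $a^2=\tilde a^2$. Both numbers have negative real part, so $a=\tilde a$ and $\mu_i=\tilde\mu_i$. The first layers now coincide.

Put $K=G-\tilde G$, so that $K(0)=0$. We have

$$
0=F_{\{i\}}-\tilde F_{\{i\}}=\int_0^\infty K(ze_i)\,\mathcal N(z;a_i,V_i)\,dz .
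$$

By Lemma B.2, $K(ze_i)$ cannot have a first nonzero Taylor coefficient. Thus $K$ vanishes on every coordinate axis.

**Step 3: planes.** Label two adjacent units $1$ and $2$, and restrict $K$ to their plane. Since $F_{\{1,2\}}=\tilde F_{\{1,2\}}$ and $K$ vanishes on the axes,

$$
\int_0^\infty\!\!\int_0^\infty K(z_1,z_2)\,\mathcal N(z_1;a_1,V_1)\,\mathcal N(z_2;a_2,V_2)\,dz_1dz_2=0 \tag{8}
$$

at all $x\in\mathbb C^2$ with $\operatorname{Re}V_1>0$ and $\operatorname{Re}V_2>0$.

Suppose $K\not\equiv0$. By Lemma B.1,

$$
K(z_1,z_2)=z_1^kK_k(z_2)+O(z_1^{k+1})
$$

uniformly in $z_2$, for some $k$ and some analytic $K_k\not\equiv0$ that is bounded together with all its derivatives. Define

$$
I(x)=\int_0^\infty K_k(z)\,\mathcal N\big(z;a_2(x),V_2(x)\big)\,dz .
$$

The set $\mathcal Q=\{V_1=0\}\subset\mathbb C^2$ is a smooth connected conic. By (R1) and (R2), neither $a_1$ nor $V_2$ is constant on it. Both are therefore open maps from $\mathcal Q$ to $\mathbb C$.

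Take $x^*\in\mathcal Q$ with $\operatorname{Re}V_2(x^*)>0$ and $\operatorname{Im}a_1(x^*)\ne0$. There is $|\omega|<\pi/2$ with $\operatorname{Re}(a_1(x^*)e^{-\mathrm i\omega})<0$. Since $V_1$ is an open map on $\mathbb C^2$, we can approach $x^*$ through points with $\arg V_1=\omega$. Lemma B.2, applied to the $z_1$ integral in (8), gives $I(x^*)=0$. Points with $\operatorname{Im}a_1\ne0$ are dense in $\mathcal Q$, so

$$
I=0\quad\text{on }\mathcal Q\cap\{\operatorname{Re}V_2>0\}.
$$

By (R2), the equations $V_1=V_2=0$ have a solution $x^\circ$ whose squared coordinates are real. At least one of these squares is negative, since $\beta_1>0$. By (R1), we can choose the signs of the coordinates so that $\operatorname{Im}a_2(x^\circ)\ne0$. Choose a new $|\omega|<\pi/2$ with $\operatorname{Re}(a_2(x^\circ)e^{-\mathrm i\omega})<0$.

Approach $x^\circ$ within $\mathcal Q$ through points with $\arg V_2=\omega$. Lemma B.2, applied to the first nonzero Taylor coefficient of $K_k$, shows that $I$ is eventually nonzero along this sequence. This contradiction proves $K\equiv0$ on the plane. ∎

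*Proof of Theorem 4.1.* The response functions agree $\nu$-almost everywhere. A nonzero analytic function has a Lebesgue-null zero set, so $F=\tilde F$ everywhere. By Lemma B.3 the depths agree.

**Hidden layers.** Let $G_\ell$ be the response of the layers after $h^\ell$, so $G_0=F$. We show by induction that $d_\ell=\tilde d_\ell$ and that $G_\ell=\tilde G_\ell$ on a family of coordinate planes containing every coordinate axis. This holds for $\ell=0$.

Suppose it holds for some $\ell<L$. On each plane of the family, the two functions are responses of networks with two inputs, and Proposition A.1 applies. Its rescaling is trivial because all hidden bias variances equal one. Its permutation is trivial because the bias means are sorted and, by (R3), distinct. Thus the widths, the biases and the two relevant weight columns of layer $\ell+1$ agree.

The planes cover all columns, so the whole layer agrees. The adjacent pairs from any one application supply the family of planes for $\ell+1$.

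**Output layer.** We now know that $G_L(he_i)=\tilde G_L(he_i)$ for all $i$ and $h$. Fix $i$ and an output coordinate. Let its bias be $b\sim\mathcal N(\mu,\beta)$, and let its $i$-th weight have law $\mathcal N(m,v)$.

In regression, the argument applies to all but at most two thresholds $t_0$. It therefore determines the Gaussian law of that output label at $he_i$. Since the noise variance is known, it determines $\mu+mh$ and $\beta+vh^2$ for all $h$, and hence all four parameters.

In the logistic model, put $\tau=m/\sqrt v$ and $U=(b+\zeta)/\sqrt v$. For $h>0$,

$$
G_L(he_i)=\mathbb E\,\Phi(\tau+U/h).
$$

Expanding in $1/h$ gives $\tau=\tilde\tau$ and

$$
\Phi^{(k)}(\tau)\,(\mathbb EU^k-\mathbb E\tilde U^k)=0\qquad(k\ge1).
$$

Consecutive Hermite polynomials have no common zero. Hence $\mathbb EU^k=\mathbb E\tilde U^k$ for $k=1$ and for infinitely many other $k$.

The moment generating function of $b+\zeta$ is $e^{\mu\lambda+\beta\lambda^2/2}\,\pi\lambda/\sin(\pi\lambda)$. Its nearest singularities are simple poles at $\pm1$, so

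$$
\frac{\mathbb EU^k}{k!}=v^{-k/2}\Big[e^{\beta/2}\big(e^\mu+(-1)^ke^{-\mu}\big)+o(1)\Big].
$$

The bracket stays away from zero for large $k$ because $\mu\ne0$, and likewise for the second prior. Taking $k$-th roots of absolute values gives $v=\tilde v$, and thus $m=\tilde m$. The first moment gives $\mu=\tilde\mu$. The last display then gives $\beta=\tilde\beta$. ∎

### A.2. Proof for Learning Rates

*Proof of Theorem 4.2.* Let $(A_k)_{k\ge1}$ be a countable $\pi$-system generating the Borel sets of examples. Define

$$
M(\phi)=\big(2^{-k}P_\phi(A_k)\big)_{k\ge1}\in\ell^2 .
$$

This vector determines $P_\phi$. Each coordinate is a Gaussian integral of a bounded function of $\theta$, so it is analytic in the means and positive variances. The map $M$ is continuous. Its empirical version $\hat M$, computed from the first example of each episode, satisfies $\mathbb E\|\hat M-M(\phi)\|^2\le1/N$.

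**Full rank almost everywhere.** Fix an architecture with $d_0,\dots,d_L\ge2$. The canonical priors with strictly increasing hidden bias means form a convex open subset of some $\mathbb R^p$. Let $r$ be the largest rank attained there by finitely many gradients $\nabla M_k$. By analyticity, some $r$ of them are independent on a dense open set, which contains a regular point.

If $r<p$, those $r$ coordinates are constant along a nonconstant smooth curve through that point. Near the point, all other gradients lie in their span, so $M$ is constant along the curve. This contradicts Theorem 4.1.

Hence some $p\times p$ Jacobian minor is a nonzero analytic function. Call $\phi$ *good* if it is regular and this minor is nonzero at $\phi$. Almost every prior is good. By the inverse function theorem, each good prior has a neighborhood in which all pairs satisfy

$$
\operatorname{dist}(\phi_1,\phi_2)\le B\,\|M(\phi_1)-M(\phi_2)\|. \tag{$*$}
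$$

**Part (a).** Let $\phi_N$ be a measurable minimizer of $\|M(\cdot)-\hat M\|$ over $\mathcal K$. Then

$$
\|M(\phi_N)-M(\phi)\|\le2\|\hat M-M(\phi)\|=O_P(N^{-1/2}).
$$

Compactness and Theorem 4.1 give consistency at every regular $\phi$. At a good $\phi$, inequality $(*)$ gives the rate.

**Part (b).** The map to canonical form is a submersion almost everywhere, so $\Pi$ gives full mass to good priors. Given $\delta>0$, choose a compact set $\mathcal K_\delta$ of good priors with mass at least $1-\delta$.

Inequality $(*)$ holds throughout $\mathcal K_\delta$ with some constant $B_\delta$. Otherwise, a sequence of violating pairs would have a subsequence converging to two priors with the same $M$. These coincide by Theorem 4.1, contradicting the local form of $(*)$.

The pairs $(\phi,\text{data})$ and $(\phi_N,\text{data})$ have the same law. Hence $\phi_N\sim\Pi$ and $\mathbb E\|M(\phi_N)-M(\phi)\|^2\le4/N$. For every $N$ and $t>0$,

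$$
\Pr\big(\operatorname{dist}(\phi,\phi_N)>t/\sqrt N\big)\le2\delta+4B_\delta^2/t^2 .
$$

This proves the first bound in (4).

**Prediction.** On a compact set of priors of one architecture, the Gaussian divergence is at most a constant times the squared parameter distance. In both parts, (3) now gives the second bound in (4). ∎

## B. Detailed Derivations

### B.1. Complex Gaussian Integrals

For $a\in\mathbb C$ and $\operatorname{Re}V>0$, let $\mathcal N(z;a,V)=(2\pi V)^{-1/2}e^{-(z-a)^2/(2V)}$. Its integral over $\mathbb R$ is one. Completing the square gives

$$
\int_{\mathbb R}|\mathcal N(z;a,V)|\,dz=\Big(\frac{|V|}{\operatorname{Re}V}\Big)^{1/2}\exp\Big(\frac{(\operatorname{Im}a)^2}{2\operatorname{Re}V}\Big). \tag{9}
$$

**Lemma B.1.** *The response of a prior with positive variances extends holomorphically, by (1), to*

$$
\Omega=\{x\in\mathbb C^{d_0}:\operatorname{Re}V_i(x)>0\text{ for all }i\}.
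$$

*Finite intersections of such sets are connected and contain $\mathbb R^{d_0}$. Each derivative of $F$ is bounded on $\mathbb R^{d_0}$.*

*Proof.* When $L=0$, read $\mathbb E\chi(z+\zeta)$ for $G(z_+)$ in (1). In either case this factor is bounded, so the integral converges locally uniformly on $\Omega$ and is holomorphic.

We have $\operatorname{Re}V_i(x)=\beta_i+q_i(\operatorname{Re}x)-q_i(\operatorname{Im}x)$. Shrinking $\operatorname{Im}x$ to zero therefore stays inside any such intersection, which proves connectedness.

On a sufficiently thin strip $|\operatorname{Im}x|\le\delta$, we have $\operatorname{Re}V_i\ge\beta_i/2$, $|V_i|\le3\operatorname{Re}V_i$, and bounded $\operatorname{Im}a_i$. By (9), $F$ is bounded on the strip. Cauchy's estimates bound its derivatives. ∎

**Lemma B.2 (Watson's lemma).** *Let $\varepsilon_n\to0$ with $\arg\varepsilon_n=\omega\in(-\pi/2,\pi/2)$, and let $a_n\to a$ with $\operatorname{Re}(ae^{-\mathrm i\omega})<0$. Suppose $|H_n(z)-c_nz^k|\le Bz^{k+1}$ for $z\ge0$, where $k\ge0$ and $c_n\to c$. Then*

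$$
\int_0^\infty H_n(z)\,\mathcal N(z;a_n,\varepsilon_n)\,dz=\mathcal N(0;a_n,\varepsilon_n)\Big(\frac{\varepsilon_n}{-a}\Big)^{k+1}\big(k!\,c+o(1)\big).
$$

*Proof.* Substitute $z=|\varepsilon_n|u$. The ratio $\mathcal N(z;a_n,\varepsilon_n)/\mathcal N(0;a_n,\varepsilon_n)$ becomes

$$
\exp\big(a_ne^{-\mathrm i\omega}u-|\varepsilon_n|e^{-\mathrm i\omega}u^2/2\big).
$$

For large $n$ its modulus is at most $e^{-\eta u}$, for some $\eta>0$. Divide the integral by $|\varepsilon_n|^{k+1}\mathcal N(0;a_n,\varepsilon_n)$. By dominated convergence the quotient tends to

$$
c\int_0^\infty u^k\exp(ae^{-\mathrm i\omega}u)\,du=\frac{k!\,c}{(-ae^{-\mathrm i\omega})^{k+1}}.\qquad∎
$$

### B.2. Derivation for Eq. (2)

**Lemma B.3.** *For an admissible prior with $L$ hidden layers, $F^\infty(x)=\lim_{t\to\infty}F(tx)$ exists for $x\ne0$, and*

$$
F(tx)=F^\infty(x)+\big(C_F(x)+o(1)\big)\,t^{-1}\log^Lt .
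$$

*The difference $F(tx)-F^\infty(x)$ is $O(t^{-1}\log^Lt)$ uniformly over $|x|=1$ and $t\ge2$. If $L\ge1$, then (2) holds. Finally, some linear functional, depending only on the output bias means and the choice of response, is strictly positive on every $C_F(x)$.*

*Proof.* It suffices to treat $|x|=1$. We use induction on $L$.

For $L=0$, put $J_x(u)=\mathbb E\chi(Wx+u)$. The Gaussian vector $Wx$ has independent coordinates with variances bounded below. So the first two derivatives of $J_x$ are uniformly bounded, and

$$
F(tx)=\mathbb EJ_x\big((b+\zeta)/t\big)=J_x(0)+t^{-1}\nabla J_x(0)\,\mathbb E(b+\zeta)+O(t^{-2}).
$$

In the regression and logistic models, the coefficient of $t^{-1}$ is a positive Gaussian density times $\mu_c-t_0$ or $\mu$, respectively. It has a constant nonzero sign.

In the softmax model, let $p_c$ be the density of $(Wx)_c$. The matrix $\nabla J_x(0)$ is symmetric, has zero row sums, and has off-diagonal entries $-\gamma_{ck}$, where

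$$
\gamma_{ck}=\int p_c(z)p_k(z)\prod_{l\ne c,k}\Pr\big((Wx)_l\le z\big)\,dz>0 .
$$

The common Gumbel mean cancels, and $\langle\mu,C_F(x)\rangle=\sum_{c<k}\gamma_{ck}(\mu_c-\mu_k)^2>0$.

Now let $L\ge1$. Set $G^\infty(0)=G(0)$ and $R=G-G^\infty$. The function $G^\infty$ is bounded and invariant under positive scaling. By induction,

$$
R(0)=0,\qquad |R(h)|\le B\,\frac{\log^{L-1}(2+|h|)}{1+|h|}.
$$

Let $Z$ have independent coordinates $Z_i\sim\mathcal N\big(m_i\cdot x+\mu_i/t,\ q_i(x)+\beta_i/t^2\big)$, with densities $p_i$. Then

$$
F(tx)=\mathbb EG^\infty(Z_+)+\mathbb ER(tZ_+).
$$

The law of $Z$ is within $O(1/t)$ of its limit in total variation. The first term is therefore within $O(1/t)$ of a limit, which we call $F^\infty(x)$.

For the second term, consider first the event that two coordinates $Z_i,Z_j$ are positive. On this event,

$$
|R(tZ_+)|\le\frac{B\,\big(\log t+\log(2+|Z|)\big)^{L-1}}{t\,|(Z_i,Z_j)|}.
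$$

The expectation $\mathbb E|(Z_i,Z_j)|^{-3/2}$ is uniformly bounded. By Hölder's inequality, all such events contribute $O(t^{-1}\log^{L-1}t)$.

The event that only $Z_i$ is positive contributes

$$
\prod_{j\ne i}\Pr(Z_j\le0)\cdot\frac1t\int_0^\infty R(ue_i)\,p_i(u/t)\,du .
$$

The range $u>t$ contributes $O(\log^{L-1}t)$ to the integral, by Gaussian decay. On $u\le t$ we have $p_i(u/t)=p_i(0)+O(u/t)$, and the error again contributes $O(\log^{L-1}t)$. The induction hypothesis gives

$$
\int_0^tR(ue_i)\,du=\big(C_G(e_i)/L+o(1)\big)\log^Lt .
$$

Finally, $p_i(0)\to e^{-\tau_i^2/2}/\sqrt{2\pi q_i}$ and $\Pr(Z_j\le0)\to\Phi(-\tau_j)$. This proves (2). All bounds are uniform over $|x|=1$. Since (2) is a positive combination of the vectors $C_G(e_i)$, the same linear functional stays positive. ∎

### B.3. Reading the First Layer

We restrict functions of two inputs to the line $x=(1,s)$. Primes denote derivatives in $s$. We use the following published result.

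**Ostrowski's theorem** (see [17]). *Let $\mathbb K$ be a field of meromorphic functions on a connected domain that contains $\mathbb C$ and is closed under differentiation. Let $y_1,\dots,y_r$ be meromorphic there, with every $y_j'\in\mathbb K$. If the $y_j$ are algebraically dependent over $\mathbb K$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb K$.*

**Lemma B.4.** *Consider finitely many functions*

$$
\tau_j(s)=\frac{m_{j1}+m_{j2}s}{\sqrt{v_{j1}+v_{j2}s^2}},\qquad m_j\in\mathbb R^2\setminus\{0\},\quad v_{j1},v_{j2}>0,
$$

*with distinct squares. Let $\Bbbk$ be a finite extension of $\mathbb C(s)$ that contains their denominators and consists of functions meromorphic near $\mathbb R$. Put $E_j=e^{-\tau_j^2/2}$. Then the functions $\Phi(-\tau_j)$ are algebraically independent over $\mathbb K=\Bbbk(E_1,E_2,\dots)$.*

*Proof.* Each $\tau_j^2$ has simple poles at the two nonreal roots of $q_j$. No difference $\tau_i^2-\tau_j^2$ with $i\ne j$ is constant. Indeed, a constant difference forces equal poles, so we may rescale to $q_i=q_j=q$. Then $(m_i\cdot x)^2-(m_j\cdot x)^2=c\,q(x)$. The left side vanishes at some real $x\ne0$, so $c=0$, which is excluded.

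The rational functions $-\tau_j^2/2$, taken modulo constants, generate a free abelian group. Choose rational functions $g_1,\dots,g_r$ representing a basis, and put $t_l=e^{g_l}$.

Distinct Laurent monomials in the $t_l$ are linearly independent over $\Bbbk$. To see this, divide a shortest relation by one of its terms and differentiate. The result is shorter, so every term of the divided relation is constant. This would make the exponential of a nonconstant rational function algebraic, which is impossible.

Thus $\mathcal A=\Bbbk[t_1^{\pm1},\dots,t_r^{\pm1}]$ is a Laurent polynomial ring with fraction field $\mathbb K$. Differentiation sends each monomial to a $\Bbbk$-multiple of itself. The $E_j$ are constant multiples of distinct monomials.

Suppose the lemma fails. By Ostrowski's theorem, some $y=\sum_j\kappa_j\Phi(\tau_j)$ with $\kappa\ne0$ lies in $\mathbb K$. Write $y=A/B$ with $A,B\in\mathcal A$ coprime. Since $y'\in\mathcal A$, the identity $B^2y'=A'B-AB'$ shows that $B$ divides $B'$.

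Every monomial of $B'$ occurs in $B$. Comparing highest and lowest degrees in each variable gives $B'=\lambda B$ with $\lambda\in\Bbbk$. Each term of $B$ then solves $u'=\lambda u$, so any two terms have a constant ratio. By linear independence, $B$ has only one term. Hence $y\in\mathcal A$.

Comparing the coefficients of $E_j$ in $y'$ now gives

$$
\kappa_j\Phi(\tau_j)-r_jE_j=c_j
$$

for some $r_j\in\Bbbk$ and some constant $c_j$. Continue this identity to a punctured neighborhood of a pole of $\tau_j^2$. On the two branches of the square root, we can approach the pole with $\tau_j$ real and tending to $+\infty$ or to $-\infty$. The algebraic function $r_j$ grows at most polynomially in $|\tau_j|$, so $r_jE_j\to0$ in both cases. The two limits give $c_j=\kappa_j$ and $c_j=0$. Thus every $\kappa_j$ is zero, a contradiction. ∎

**Lemma B.5.** *Under the hypotheses of Proposition A.1, the depths agree and $\tilde w=w$. After permuting and rescaling the first-layer units of the second prior, $\tilde m=m$ and $\tilde v=v$.*

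*Proof.* By Lemma B.3 the depths agree and $C_F=C_{\tilde F}$.

By (R1) and (R2), the functions $\tau_1,\dots,\tau_w$ are nonzero and have distinct squares. Extend this list by one representative of each further pair $\pm\tilde\tau_i\ne0$. Put $Y_j=\Phi(-\tau_j)$. Apply Lemma B.4, with $\Bbbk$ generated by all $\sqrt{q_i}$ and $\sqrt{\tilde q_i}$. The equality $C_F=C_{\tilde F}$ becomes an identity of polynomials in the $Y_j$:

$$
T(Y):=\sum_{i=1}^wP_i\prod_{j\le w,\ j\ne i}Y_j=\sum_{i=1}^{\tilde w}\tilde P_i\prod_{j\ne i}\Lambda_j . \tag{10}
$$

Each $\Lambda_j=\Phi(-\tilde\tau_j)$ equals some $Y_l$, some $1-Y_l$, or $1/2$. The coefficients are scalars or vectors with entries in $\mathbb K$. By the positivity in Lemma B.3, no nonempty sum of the $P_i$ vanishes, and neither does any nonempty sum of the $\tilde P_i$.

Group equal factors on the right. With multiplicities $n_\Lambda$ and summed coefficients $\tilde P_\Lambda\ne0$, that side becomes

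$$
\Big(\prod_\Lambda\Lambda^{n_\Lambda}\Big)\sum_\Lambda\frac{\tilde P_\Lambda}{\Lambda}.
$$

The left side involves $w\ge2$ variables, so at least two variables occur among the factors $\Lambda$. As one variable $Y_l$ tends to infinity, the sum tends to a rational function with a pole in another variable. This limit is nonzero. The degree of the right side in $Y_l$ is therefore $n_{Y_l}+n_{1-Y_l}$.

Comparing degrees shows that the second prior has exactly one unit with $\tilde\tau=\pm\tau_l$ for each $l\le w$. It has no other unit with $\tilde\tau\ne0$. A unit with $\tilde\tau=0$ would give the right side total degree $w$, whereas $T$ has degree $w-1$. Hence $\tilde w=w$, and we may number the units so that $\tilde\tau_j=\pm\tau_j$.

Let $J$ be the set of indices with a minus sign. The right side of (10) is homogeneous of degree $w-1$ in $Y-\mathbf 1_J$. Comparing top-degree parts shows that it equals $T(Y-\mathbf 1_J)$. The terms of degree $w-2$ then give $\sum_{j\in J}\partial_jT=0$. For $i\ne j$, the coefficient of $\prod_{l\ne i,j}Y_l$ in this identity is

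$$
\mathbf 1\{j\in J\}\,P_i+\mathbf 1\{i\in J\}\,P_j=0 .
$$

No nonempty sum of the $P_i$ vanishes, so $J$ is empty.

Finally, $\tilde\tau_j=\tau_j$ implies that their squares have the same poles. Hence $\tilde q_j=\kappa_j^2q_j$ for some $\kappa_j>0$, and then $\tilde m_j=\kappa_jm_j$. Rescaling unit $j$ by $1/\kappa_j$ completes the proof. ∎
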